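# Rate-Optimal Confidence Intervals for Stock Index Forecasts with Smooth Drift and Arbitrarily Dependent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence intervals for the expected index return in the conditional factor model of Jagannathan, Liao and Neuhierl (2024), with $N$ firms and $T$ periods. The latent factors need bounded second moments, but they may be persistent, nonstationary and driven by past returns. We assume relevant and exogenous instruments, loadings and coefficients that drift with smoothness $q$, and return innovations with bounded conditional fourth moments. Given bounds on three constants, the interval is valid at each date in finite samples. Its expected length, averaged over a sufficiently long forecast period, has order $T^{-q/(2q+1)}+N^{-1/2}$, and we show that this rate is minimax. If the factors have stationary increments, the rate also holds in probability at the last date. If average conditional variances converge to a positive constant, an intercept-corrected forecast is asymptotically normal at any slower rate, at all but a vanishing fraction of dates.

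**Key words:** forecast confidence intervals, persistent predictors, conditional factor models, minimax rate

## 1 Introduction

This paper develops forecast confidence intervals for the market return that require no model for the dynamics of the predictive factors. The intervals are valid in short samples, and their average length shrinks at the best possible rate.

Our starting point is the conditional machine learning (CML) forecast of Jagannathan, Liao and Neuhierl (2024), henceforth JLN. They estimate stock betas with neural networks, use the betas as instruments to extract book-to-market factors, and regress the index return on these factors. Their main result, Proposition 1, shows that the forecast is asymptotically normal with a standard error of order $(Th)^{-1/2}+N^{-1/2}$, where $h$ is a bandwidth.

Two of their conditions limit this result. The first is $Th^3\to0$, which makes the interval shrink more slowly than $T^{-1/3}$ although the loadings have two derivatives. The second is a central limit theorem for the time series score, assumed to hold conditionally on the current factor. This is demanding for valuation ratios, which are highly persistent and move with return shocks (Stambaugh, 1999).

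We remove both conditions. We keep the model and the use of instruments, and we change the time series regression and the critical value. Assume that the instruments are relevant and exogenous, that loadings and coefficients have smoothness $q$, that factors have bounded second moments, and that innovations have bounded conditional fourth moments. Let
$$r_{N,T}=T^{-q/(2q+1)}+N^{-1/2}.$$
We obtain the following results.

1. Given bounds on the innovations, the coefficients and the factor estimation error, a closed-form interval has at least nominal coverage at each date in finite samples. Over a forecast period at least $\log T$ estimation windows long, its expected average length is $O(r_{N,T})$ (Proposition 1).
2. No valid interval has a smaller order of length, even when the factors are i.i.d. Gaussian (Proposition 2).
3. If the factors have stationary increments, the length at date $T$ itself is $O_P(r_{N,T})$. This needs no mixing, ergodicity or nonsingular factor covariance (Proposition 3).
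4. If average conditional variances converge to a positive constant, an intercept-corrected forecast has a standard normal $t$-statistic at any rate slower than $r_{N,T}$. This holds at all but a vanishing fraction of dates, and at date $T$ under stationary increments (Proposition 4).

With two derivatives the rate is $T^{-2/5}+N^{-1/2}$. None of the results requires the neural network to be consistent.

Intervals for factor-based forecasts go back to Bai and Ng (2006), and Hounyo and Li (2026) treat weak factors. Estimating factors by predetermined weighted averages is the diversified projection of Fan and Liao (2022), whose forecasting theory is for stationary data and constant coefficients. Djogbenou (2026) allows twice differentiable loadings and coefficients. Under near-epoch dependence, his bound for rolling-window forecasts is at best $T^{-1/3}+N^{-1/2}$. Liao et al. (2025) give intervals for pooled machine learning, whose target excludes the realized factor. Persistence-robust methods such as Campbell and Yogo (2006) and Kostakis et al. (2015) concern a constant slope on observed autoregressive predictors.

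Our method also draws on sequential regression. We use the least squares recursion of Lai and Wei (1982), which Dani et al. (2008) combined with a martingale inequality. Data-dependent confidence radii appear in Abbasi-Yadkori et al. (2011) and, beyond sub-Gaussian noise, in Martinez-Taboada et al. (2025). The discounted determinant argument is from Russac et al. (2019); Jacobsen and Cutkosky (2024) use it for point predictions. The discounted confidence radii of Russac et al. (2019) and Wang et al. (2023) grow with the logarithm of the window. Logarithms cannot be avoided in the worst case at a single date (Khamaru et al., 2021), or in fixed boundaries covering all dates at once (Wu, 2026). We show that a radius can be valid at each date while its time average stays bounded. We then carry this through estimated factors and smooth drift, and transfer it to the last date.

**Notation**

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|a\|_V^2=a'Va$, and $\phi(x)=\log(1+x)$. Constants $c,C>0$ depend only on the confidence level, the numbers of factors and instruments, and the constants in the assumptions. In limits, $N,T\to\infty$ jointly, and the law of the data may change with $(N,T)$.

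## 2 The Model

As in JLN, stock returns $x_{i,t}$ and book-to-market ratios $v_{i,t}$ follow
$$x_{i,t+1}=\beta_{i,t}'f_{t+1}+u_{i,t+1},\qquad v_{i,t}=\lambda_{i,t-1}'g_t+\eta_{i,t},\qquad f_{t+1}=\Phi_0+\Phi_gg_t+e_{t+1}. \tag{2.1}$$
The factors $f_t$ and $g_t\in\mathbb R^{K_g}$ are latent. With $F_t=(1,g_t')'$, the index return $y_{t+1}=\sum_iw_{i,t}x_{i,t+1}$ satisfies
$$y_{t+1}=y_{t+1|t}+\epsilon_{t+1},\qquad y_{t+1|t}=\rho_t'F_t. \tag{2.2}$$
We want to cover $y_{t+1|t}$ at the dates in $\mathcal S=\{t_0+1,\dots,T\}$. Here $t_0\ge0$ is a training date, and $m=T-t_0$ is the length of the forecast period. All sums over $s<t$ are restricted to $s\in\mathcal S$.

For instruments $W_i\in\mathbb R^{K_w}$ known at date $t_0$, the estimated factors are
$$\widehat g_t=\frac1N\sum_{i=1}^NW_iv_{i,t},\qquad \widehat F_t=(1,\widehat g_t')'. \tag{2.3}$$

We use three assumptions, stated formally in Appendix A.1. First, $\epsilon_{t+1}$ is a martingale difference whose conditional fourth moment is at most $\sigma^4$.

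Secondly, the instruments diversify the noise and retain the predictive combination of factors:
$$\widehat F_t=H(t/T)F_t+\xi_t,\qquad \mathbb E\|\xi_t\|^2\le\omega^2/N,\qquad \rho_t=H(t/T)'b(t/T). \tag{2.4}$$
The function $b$ lies in a Hölder ball of order $q$ and radius $L$. Neither $H$ nor $b$ is known.

Thirdly, $H$ has smoothness $q$ and $\mathbb E\|F_t\|^2$ is bounded. This assumption is not needed for coverage.

## 3 The Robust Forecast

### 3.1 An illustrative example

The normal critical value can fail even with observed factors and constant coefficients. Let $g_1,\dots,g_{T-1}$ be i.i.d. uniform on $\{-1,1\}^{K_g}$ and independent of i.i.d. standard normal innovations. The OLS error $\sqrt T(\widehat\rho-\rho)$ converges to a standard normal vector $(Z_0,\dots,Z_{K_g})$.

Now let the last factor respond to past shocks through
$$g_{T,j}=\operatorname{sign}\{(\widehat\rho_0-\rho_0)(\widehat\rho_j-\rho_j)\}.$$
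The absolute $t$-statistic of the forecast then converges to $\sum_j|Z_j|/\sqrt{K_g+1}$. For one factor, $|Z_0|+|Z_1|=\max(|Z_0+Z_1|,|Z_0-Z_1|)$, so a 95% interval has limiting coverage $0.95^2$. The limiting coverage tends to zero as $K_g$ grows.

### 3.2 Formal algorithm

Let $p=\lceil q\rceil-1$. Choose a window $n\ge1$ with $2pn\le T$, and a level $\tau\in(0,1)$. The window plays the role of $Th$.

**Algorithm.**

**step I (Instruments)** At date $t_0$, compute $W_1,\dots,W_N$ and keep them fixed over $\mathcal S$. One choice is the stock betas that JLN estimate by neural networks and local PCA.

**step II (Factors)** Compute $\widehat F_t$ from (2.3). For $s\le t$, set
$$\nu_{s,t}=\frac{s-t}T,\qquad K_{s,t}=e^{-(t-s)/n},\qquad X_{s,t}=(1,\nu_{s,t},\dots,\nu_{s,t}^p)'\otimes\widehat F_s,\qquad X_t=X_{t,t}.$$

**step III (Forecast)** Run the discounted ridge regression and compute the leverage $\ell_t$:
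$$V_t=I+\sum_{s<t}K_{s,t}X_{s,t}X_{s,t}',\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}K_{s,t}X_{s,t}y_{s+1},\qquad \ell_t=X_t'V_t^{-1}X_t.$$
The forecast is $\widehat y_{t+1|t}=X_t'\widehat\theta_t\,1\{\ell_t\le1\}$.

**step IV (Forecast uncertainty)** Compute
$$D_t=\sum_{s<t}K_{s,t}\phi(\ell_s),\qquad c_t^2=\frac54D_t+\frac{16}\tau,\qquad B_t^2=1+\sum_{s<t}K_{s,t}|\nu_{s,t}|^{2q}\|\widehat F_s\|^2.$$
Report $\widehat y_{t+1|t}\pm\Delta_t$, where
$$\Delta_t=\begin{cases}\sqrt{\ell_t}\,(\sigma c_t+LB_t)+2L\omega\sqrt{\dfrac{1+n\ell_t}{\tau N}},&\ell_t\le1,\\[3mm] L\|\widehat F_t\|+\dfrac{2L\omega}{\sqrt{\tau N}},&\ell_t>1.\end{cases} \tag{3.1}$$

### 3.3 Intuitions of the algorithm

The first line of (3.1) has three terms. They account for return noise, coefficient drift and factor estimation. The second line is a fallback for dates at which the current factor is unlike the recent past.

The critical value $c_t$ depends on the data through $D_t$, which bounds how much past return noise the regression could have fitted. At a single date $D_t$ can be large. However, each observation adds at least $\phi(\ell_t)$ to $\log\det V_t$, and discounting removes at most $\dim(X_t)/n$. Since the log determinant is limited by the size of the factors, $D_t$ must be small on average.

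## 4 Forecast Uncertainty

### 4.1 Forecast confidence intervals

Let $M^2=m^{-1}\sum_{t\in\mathcal S}\|\widehat F_t\|^2$, and note that $M\ge1$. The following proposition is our main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $N$ and every $t\in\mathcal S$,*
$$P\big(|\widehat y_{t+1|t}-y_{t+1|t}|\le\Delta_t\big)\ge1-\tau.$$

*(ii) If $T\ge3$ and $m\ge n\log T$, then on every sample path*
$$\frac1m\sum_{t\in\mathcal S}\Delta_t\le CM^2\Big\{\frac1{\sqrt n}+\Big(\frac nT\Big)^q+\frac1{\sqrt N}\Big\}.$$

*(iii) If in addition Assumption 3 holds and*
$$n=\min\{T^{2q/(2q+1)},N\},\qquad m\ge n\log T, \tag{4.1}$$
*then $m^{-1}\sum_{t\in\mathcal S}\mathbb E\Delta_t\le Cr_{N,T}$.*

*These statements also hold with the smaller critical value $c_t^2=D_t+2\log(2/\tau)$ if Assumption 1 is replaced by $\mathbb E(e^{a\epsilon_{t+1}}|\mathcal F_t)\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.*

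For large $T$, condition (4.1) allows $m=\lceil T/\log T\rceil$. The instruments therefore need to stay relevant only over a vanishing fraction of the sample, after which they can be retrained.

The interval uses upper bounds $\sigma$, $L$ and $\omega$. A smoothness bound is the usual input to bias-aware inference (Armstrong and Kolesár, 2018), and it cannot in general be learned from the data (Low, 1997). Replacing all three bounds by a sequence $a_T\to\infty$ gives validity for all large $T$ and multiplies the length by $O(a_T^2)$.

### 4.2 The minimax length

The next result applies to any method, including those that use the entire panel of returns and characteristics.

**Proposition 2.** *Let $K_g=K_w=1$, $\tau<1/2$, and $\Gamma\ge2$ in Assumption 3. For all $N,T$ there is a model $P_0$ satisfying (2.1) and Assumptions 1–3, with constant coefficients and i.i.d. Gaussian factors and errors, for which the following holds. Let $t\in\mathcal S$, and let $I_t$ be an interval computed from the observations up to date $t$. If $I_t$ covers $y_{t+1|t}$ with probability at least $1-\tau$ in every model satisfying (2.1) and Assumptions 1–3, then*
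$$P_0\big(\operatorname{length}(I_t)\ge c\,r_{N,T}\big)\ge c.$$

Hence, under (4.1), the minimax expected average length has exact order $r_{N,T}$. Unrestricted persistence and feedback cost at most a constant factor, with no logarithm. The two propositions also make precise JLN's remark that the forecasting coefficients seem to require a large $T$. A long sample is necessary for a short interval, while validity holds without it.

### 4.3 The current forecast

The length bound cannot hold at every date without a further condition. If $g_t=0$ before $T$ and $g_T=1$, the data contain no information about the slope. A weak form of homogeneity is enough to exclude such cases.

We say that $g_t$ has *stationary increments* if, for each $i$, the law of $(g_{t-j}-g_t)_{0\le j\le i}$ is the same for all $t$ with $t-i,t\in\mathcal S$.

**Proposition 3.** *Let Assumptions 1–3 and (4.1) hold, and let $g_t$ have stationary increments. Then $\Delta_T=O_P(r_{N,T})$.*

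After scaling to bounded second moments, this covers every strictly stationary process, including autoregressions whose roots approach one at any speed. It also covers random walks and fractional Brownian motion. The forecaster need not know which case applies, and the factor may depend on past return shocks.

### 4.4 Normal approximation

JLN obtain a normal limit by undersmoothing, which gives up some accuracy in exchange for a pivot. We make a similar exchange with an intercept correction, a device studied by Clements and Hendry (1996). For an integer $k$, let $\widehat\epsilon_{s+1}=y_{s+1}-X_{s,t}'\widehat\theta_t$ and
$$\widetilde y_{t+1|t}=\widehat y_{t+1|t}+\frac1k\sum_{s=t-k}^{t-1}\widehat\epsilon_{s+1},\qquad \mathrm{SE}_t^2=\frac1{k^2}\sum_{s=t-k}^{t-1}\widehat\epsilon_{s+1}^2.$$
Neither quantity uses $\sigma$, $L$ or $\omega$.

**Proposition 4.** *Let Assumptions 1–3 and (4.1) hold, with $k\to\infty$ and $k/n\to0$. There is a nonrandom set $\mathcal S_0\subset\mathcal S$, depending on the law of the data, such that $|\mathcal S_0|/m\to1$ and the following holds. Take any sequence of dates $t\in\mathcal S_0$ along which $k^{-1}\sum_{s=t-k}^{t-1}\mathbb E(\epsilon_{s+1}^2|\mathcal F_s)\to^P\bar\sigma^2$ for a constant $\bar\sigma>0$. Then*
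$$\frac{\widetilde y_{t+1|t}-y_{t+1|t}}{\mathrm{SE}_t}\to^d\mathcal N(0,1),\qquad \sqrt k\,\mathrm{SE}_t\to^P\bar\sigma.$$
*If $g_t$ has stationary increments, $\mathcal S_0$ can be taken to contain $T$.*

The correction adds noise of order $k^{-1/2}$ that dominates the nonstandard part of the error. The uncorrected forecast remains the more accurate one.

### 4.5 Unbounded volatility

Assumption 1 bounds the conditional volatility, which excludes some GARCH models. We can drop it by capping the leverage of each observation, as He et al. (2022) do for corrupted data.

Fix $\kappa\in[1,n]$. In step III, replace $K_{s,t}$ by $K_{s,t}\alpha_s$, where recursively $\alpha_s=\min\{1,\kappa/(n\ell_s)\}$. In step IV, use $c_t^2=2\kappa/\tau$.

**Proposition 5.** *Let Assumption 2 hold, with $\mathbb E(\epsilon_{t+1}|\mathcal F_t)=0$ and $\mathbb E\epsilon_{t+1}^2\le\sigma^2$. The modified interval has coverage at least $1-\tau$ at every $t\in\mathcal S$. If $T\ge3$ and $m\ge n\log T$, then on every path the fraction of dates with $\ell_t>\kappa/n$ is at most $CM/\kappa$, and*
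$$\frac1m\sum_{t:\,\ell_t\le\kappa/n}\Delta_t\le C\kappa M\Big\{\frac1{\sqrt n}+\Big(\frac nT\Big)^q+\frac1{\sqrt N}\Big\}.$$

## 5 Comparison with the CML interval

The table compares the two results for $q=2$, using the sufficient conditions of Lemma 1 below.

| | Proposition 1 of JLN | This paper |
|---|---|---|
| Coverage | Asymptotic | Finite sample, at each date |
| Factor dynamics | Conditional central limit theorem assumed | Unrestricted; stationary increments for the rate at date $T$ |
| Neural network | Approximation and complexity rates | Any relevant and exogenous output |
| Stock betas | Smooth in time, with separated eigenvalues | No separate condition |
| Idiosyncratic errors | Sub-Gaussian, independent across firms | A second moment bound |
| Order of length | $(Th)^{-1/2}+N^{-1/2}$, with $Th=o(T^{2/3})$ | $T^{-2/5}+N^{-1/2}$ |

Our order of length is never larger, and it is strictly smaller when $N/(Th)\to\infty$. The same is true for $q=1$. In this regime Proposition 4 also gives a normal limit with a standard error of smaller order than theirs, by taking $Th\ll k\ll n$.

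The gains have costs. The finite-sample interval is conservative, needs three bounds, and has constants that we have not optimized. Our normal limit requires $k=o(N)$, so it does not reproduce JLN's limit when factor estimation is the dominant error. We also impose explicit conditions on $\rho_t$ and $\epsilon_{t+1}$, where JLN work with higher-level ones.

## 6 Conclusion

In a conditional factor model with valid instruments and smooth drift, inference on the expected index return needs no model for the factor dynamics. Under moment bounds, a critical value built from discounted past leverages gives coverage at each date and minimax average length. With stationary increments, the same rate holds for the current forecast. Sharp constants and abrupt breaks in the coefficients remain open.

## A Technical Appendix

### A.1 Technical Assumptions

Let $\mathcal F_t$ be a filtration to which $F_t$, $\widehat F_t$, $\rho_t$ and $y_t$ are adapted. Fix $q>0$. A vector or matrix function $\psi$ on $[t_0/T,1]$ belongs to $\mathcal H(q,L)$ if it has $p=\lceil q\rceil-1$ derivatives and, for all $u,u'$,
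$$\sum_{j=0}^p\Big\|\frac{\psi^{(j)}(u)}{j!}\Big\|^2\le L^2,\qquad \Big\|\psi(u')-\sum_{j=0}^p\frac{\psi^{(j)}(u)}{j!}(u'-u)^j\Big\|\le L|u'-u|^q.$$
The following conditions are imposed for all $t\in\mathcal S$, with positive constants $\sigma,L,\omega,\Gamma$.

**Assumption 1** (Innovations). *$\mathbb E(\epsilon_{t+1}|\mathcal F_t)=0$ and $\mathbb E(\epsilon_{t+1}^4|\mathcal F_t)\le\sigma^4$.*

**Assumption 2** (Instruments). *Condition (2.4) holds for possibly random functions $H$ and $b$, with $b\in\mathcal H(q,L)$ almost surely.*

**Assumption 3** (Bounds). *$\mathbb E\|F_t\|^2\le\Gamma^2$, and $H\in\mathcal H(q,\Gamma)$ almost surely.*

Assumptions 2 and 3 imply $\mathbb E\|\widehat F_t\|^2\le C$, so $\mathbb EM^2\le C$. The next lemma gives primitive conditions. Let $W$ and $\Lambda(u)$ be the matrices with rows $W_i'$ and $\lambda_i(u)'$.

**Lemma 1.** *Let $\lambda_{i,t-1}=\lambda_i(t/T)$ and $\rho_t=\rho(t/T)$ for nonrandom $C^2$ functions that are bounded by $C_0$, as are their first two derivatives. Suppose that $\|W\|^2\le C_0N$, that $\|\mathbb E(\eta_t\eta_t'|W)\|\le C_0$, and that the $K_g$th singular value of $N^{-1}W'\Lambda(t_0/T)$ is at least $c_0>0$. Then for $m\le cT$, Assumption 2 holds with $q=2$, and $H\in\mathcal H(2,\Gamma)$. The constants $c,L,\omega,\Gamma$ depend only on $C_0,c_0,K_g,K_w$.*

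*Proof.* The matrix $H_g(u)=N^{-1}W'\Lambda(u)$ and its first two derivatives are bounded. For small $c$, its $K_g$th singular value is therefore at least $c_0/2$ on $[t_0/T,1]$. Take $H=\operatorname{diag}(1,H_g)$ and $b=H(H'H)^{-1}\rho$. Both are bounded with two bounded derivatives, and $H'b=\rho$. Finally,
$$\mathbb E\|\xi_t\|^2=N^{-2}\,\mathbb E\operatorname{tr}\{W'\mathbb E(\eta_t\eta_t'|W)W\}\le K_wC_0^2/N.\qquad\blacksquare$$

The condition on $\eta_t$ is the exogeneity requirement. It allows serial dependence, provided that $W$ is not fitted to the persistent part of $\eta_t$.

### A.2 Auxiliary lemmas

Write $\gamma=e^{-1/n}$, $d=(p+1)(K_w+1)$ and $\bar d=3dM$. We repeatedly use
$$\sum_{j\ge1}\gamma^j\le n,\qquad \sum_{j\ge1}\gamma^{j/2}j^{2q}\le Cn^{2q+1},\qquad \frac x{1+x}\le\phi(x),\qquad \min(x,1)\le2\phi(x).$$

**Lemma 2.** *There is a nonrandom matrix $A$ with $\det A=1$ such that $X_{s,t+1}=AX_{s,t}$ and*
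$$V_{t+1}\succeq\gamma A(V_t+X_tX_t')A'. \tag{A.1}$$
*If $T\ge3$ and $m\ge n\log T$, then on every path*
$$\frac1m\sum_{t\in\mathcal S}\phi(\ell_t)\le\frac{\bar d}n,\qquad \frac1m\sum_{t\in\mathcal S}D_t\le\bar d. \tag{A.2}$$

*Proof.* Let $\Omega$ have $1,\dots,p$ on its subdiagonal and zeros elsewhere. The derivative of $(1,u,\dots,u^p)'$ is $\Omega(1,u,\dots,u^p)'$. Thus $A=e^{-\Omega/T}\otimes I$ performs the shift, with $\det A=1$ and $\|A\|\le e^{p/T}$. Since $2pn\le T$, we have $\gamma AA'\preceq I$. Now (A.1) follows from
$$V_{t+1}=I+\gamma A(V_t-I+X_tX_t')A'.$$

Taking determinants in (A.1) gives $\phi(\ell_t)\le d/n+\log\det V_{t+1}-\log\det V_t$. We have $V_{t_0+1}=I$ and $\operatorname{tr}V_{T+1}\le d(1+mM^2)$, so
$$\log\det V_{T+1}\le d\log(1+mM^2)\le2d(1+\log M)\log T.$$
Summing over $t$ bounds the first average in (A.2) by $d(3+2\log M)/n\le\bar d/n$. The second bound follows from $\sum_tD_t\le n\sum_s\phi(\ell_s)$. $\blacksquare$

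Define $S_t=\sum_{s<t}K_{s,t}X_{s,t}\epsilon_{s+1}$ and $Q_t=S_t'V_t^{-1}S_t$.

**Lemma 3.** *Under Assumption 1, for each $t\in\mathcal S$ and $x>0$,*
$$P\big\{Q_t>\sigma^2(\tfrac54D_t+x)\big\}\le8/x.$$
*Under the sub-Gaussian condition of Proposition 1, $P\{Q_t>\sigma^2(D_t+x)\}\le e^{-x/2}$.*

*Proof.* Put $\delta_s=X_s'V_s^{-1}S_s$, $a_s=\ell_s/(1+\ell_s)$ and $\zeta_s=\delta_s^2/(1+\ell_s)$. All three are $\mathcal F_s$-measurable. Since $S_{s+1}=\gamma A(S_s+X_s\epsilon_{s+1})$, inequality (A.1) and the Sherman–Morrison formula give
$$Q_{s+1}\le\gamma\|S_s+X_s\epsilon_{s+1}\|^2_{(V_s+X_sX_s')^{-1}}=\gamma(Q_s+Y_s),$$
where $Y_s=a_s\epsilon_{s+1}^2+2(1-a_s)\delta_s\epsilon_{s+1}-\zeta_s$. As $Q_{t_0+1}=0$,
$$Q_t\le\sum_{s<t}K_{s,t}Y_s. \tag{A.3}$$
The bounds $Y_s\le\epsilon_{s+1}^2$ and $\zeta_s\le Q_s$ show that each $Y_s$ is square integrable. Assumption 1 then gives
$$\mathbb E(Y_s|\mathcal F_s)\le\sigma^2a_s-\zeta_s,\qquad \operatorname{Var}(Y_s|\mathcal F_s)\le2\sigma^4a_s+8\sigma^2\zeta_s.$$

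We use the inequality of Dubins and Savage (1965). For square integrable martingale differences $U_j$ with conditional variances $\varsigma_j^2$, and constants $b_1,b_2>0$, it states that
$$P\Big(\sum_jU_j\ge b_1+b_2\sum_j\varsigma_j^2\Big)\le\frac1{1+b_1b_2}.$$
Apply it to $K_{s,t}\{Y_s-\mathbb E(Y_s|\mathcal F_s)\}$, with $b_1=\sigma^2x$ and $b_2=1/(8\sigma^2)$. Since $K_{s,t}^2\le K_{s,t}$, with probability at least $1-8/x$,
$$\sum_{s<t}K_{s,t}Y_s\le\sigma^2x+\sum_{s<t}K_{s,t}\big\{(\sigma^2a_s-\zeta_s)+(\tfrac14\sigma^2a_s+\zeta_s)\big\}\le\sigma^2(x+\tfrac54D_t).$$

In the sub-Gaussian case, rescale so that $\sigma=1$. Let $Z$ be an independent standard normal variable, so that $e^{a\epsilon^2/2}=\mathbb E_Ze^{\sqrt aZ\epsilon}$. Then
$$\mathbb E(e^{Y_s/2}|\mathcal F_s)\le e^{-\zeta_s/2}\,\mathbb E_Z\exp\big[\{\sqrt{a_s}Z+(1-a_s)\delta_s\}^2/2\big]=(1+\ell_s)^{1/2}.$$
Because $K_{s,t}\le1$, Jensen's inequality shows that $\exp[K_{s,t}\{Y_s-\phi(\ell_s)\}/2]$ has conditional mean at most one. By (A.3), $\mathbb Ee^{(Q_t-D_t)/2}\le1$. Markov's inequality completes the proof. $\blacksquare$

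Let $\theta_t$ stack $b^{(j)}(t/T)/j!$ for $j=0,\dots,p$. For $s\le t$, let $R_{s,t}=y_{s+1|s}-X_{s,t}'\theta_t$.

**Lemma 4.** *Under Assumption 2,*
$$|R_{s,t}|\le L|\nu_{s,t}|^q\|\widehat F_s\|+L\|\xi_s\|, \tag{A.4}$$
$$\|\widehat\theta_t-\theta_t\|_{V_t}\le\sqrt{Q_t}+LB_t+L\Big(\sum_{s<t}K_{s,t}\|\xi_s\|^2\Big)^{1/2}. \tag{A.5}$$

*Proof.* By (2.4), $y_{s+1|s}=b(s/T)'(\widehat F_s-\xi_s)$, which gives (A.4). Next,
$$V_t(\widehat\theta_t-\theta_t)=S_t+\Big(\sum_{s<t}K_{s,t}X_{s,t}R_{s,t}-\theta_t\Big).$$
By Cauchy–Schwarz, the inner product of the bracket with any vector $a$ is at most
$$\|a\|_{V_t}\Big(\sum_{s<t}K_{s,t}R_{s,t}^2+\|\theta_t\|^2\Big)^{1/2}.$$
Now use (A.4), $\|\theta_t\|\le L$ and the triangle inequality. $\blacksquare$

### A.3 Proof of Proposition 1

(i) Let $\Xi_t=\|\xi_t\|^2+n^{-1}\sum_{s<t}K_{s,t}\|\xi_s\|^2$, so that $\mathbb E\Xi_t\le2\omega^2/N$. By Markov's inequality and Lemma 3, with probability at least $1-\tau$,
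$$\Xi_t\le\frac{4\omega^2}{\tau N}\quad\text{and}\quad Q_t\le\sigma^2c_t^2. \tag{A.6}$$
This holds for either version of $c_t$ under the corresponding assumption.

If $\ell_t\le1$, Lemma 4 and Cauchy–Schwarz give
$$\begin{aligned}|\widehat y_{t+1|t}-y_{t+1|t}|&\le\sqrt{\ell_t}\,\|\widehat\theta_t-\theta_t\|_{V_t}+L\|\xi_t\|\\&\le\sqrt{\ell_t}(\sqrt{Q_t}+LB_t)+L\sqrt{(1+n\ell_t)\Xi_t}.\end{aligned} \tag{A.7}$$
If $\ell_t>1$, the error is $|y_{t+1|t}|\le L\|\widehat F_t\|+L\sqrt{\Xi_t}$. On the event (A.6), the error is at most $\Delta_t$ in both cases.

(ii) Put $\bar\ell_t=\min(\ell_t,1)$. In both cases of (3.1),
$$\Delta_t\le\sqrt{\bar\ell_t}\,(\sigma c_t+LB_t+L\|\widehat F_t\|)+2L\omega\sqrt{(1+n\bar\ell_t)/(\tau N)}.$$
By (A.2), the averages of $\bar\ell_t$ and $c_t^2$ over $\mathcal S$ are at most $CM/n$ and $CM$. Exchanging the order of summation gives
$$\frac1m\sum_{t\in\mathcal S}B_t^2\le1+CM^2n(n/T)^{2q}. \tag{A.8}$$
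Cauchy–Schwarz over $t$ yields the claim.

(iii) Under (4.1), $n^{-1/2}+(n/T)^q+N^{-1/2}\le2r_{N,T}$. Take expectations in (ii). $\blacksquare$

### A.4 Proof of Proposition 2

Let $\lambda_{i,s}=W_i=1$ and $w_{i,s}=1/N$, and let all characteristics be constant. Take independent variables $g_s,e_s\sim\mathcal N(0,1)$, $u_{i,s}\sim\mathcal N(0,a^2)$ and $\eta_{i,s}\sim\mathcal N(0,\omega^2)$. Set
$$f_{s+1}=a(g_s+e_{s+1}),\qquad \beta_{i,s}=1+\psi(s/T).$$
Then $H=I$ and $y_{s+1|s}=a\{1+\psi(s/T)\}g_s$.

The model $P_0$ has $\psi=0$. The model $P_1$ has $\psi(u)=h^q\chi((u-t/T)/h)$, where $h=c_1T^{-1/(2q+1)}$ and $c_1\le1$. Here $\chi$ is a fixed smooth function supported on $[-1,1]$, with $0\le\chi\le1=\chi(0)$. The function $1+\psi$ belongs to $\mathcal H(q,C)$ uniformly in $h\le1$. Both models therefore satisfy Assumptions 1–3 for a small constant $a>0$.

*The cross-sectional term.* Among the observations up to date $t$, only $v_{1,t},\dots,v_{N,t}$ depend on $g_t$. Under $P_0$, the target $ag_t$ is conditionally normal with variance $a^2/(1+N/\omega^2)$. Bounding its density gives, for every $l>0$,
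$$1-\tau\le P_0(\operatorname{length}(I_t)\ge l)+\frac{l\sqrt{1+N/\omega^2}}{a\sqrt{2\pi}}.$$
Taking $l=cN^{-1/2}$ with $c$ small shows that the probability on the right is at least $1/4$.

*The time series term.* Compare the joint laws of the observations and $(g_s)$. Given $(g_s)$, the variables $v_{i,s}$ and $x_{i,s+1}-y_{s+1}$ are independent of the index returns and have the same law in both models. The index returns are conditionally independent, with
$$y_{s+1}\sim\mathcal N\big(a(1+\psi_s)g_s,\ a^2\{(1+\psi_s)^2+1/N\}\big),\qquad \psi_s=\psi(s/T).$$
The Gaussian formula for the Kullback–Leibler divergence gives
$$\mathrm{KL}(P_1,P_0)\le C\sum_s\psi_s^2\le C(2Th+1)h^{2q}\le3Cc_1^{2q}.$$

Let $\iota=(1-2\tau)/3$. By Pinsker's inequality, we can choose $c_1$ so that the total variation distance is at most $\iota$. Choose $c_2>0$ with $P_0(|g_t|<c_2)\le\iota$. Then, with $P_0$-probability at least $1-2\tau-2\iota=\iota$, the interval contains both $ag_t$ and $a(1+h^q)g_t$, and $|g_t|\ge c_2$. On this event its length is at least $ac_2h^q$.

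Since $r_{N,T}$ is at most twice the larger of its two terms, the result follows. $\blacksquare$

### A.5 Proof of Proposition 3

For an integer $1\le k\le n$ and a date $t>t_0+k$, define
$$G_t=1+n\phi(\ell_t)+D_t+\frac nk\sum_{s=t-k}^{t-1}\phi(\ell_s).$$
We show that $G_T=O_P(1)$ for every such sequence $k$.

Let $\ell_t(F)$ be the leverage computed from $F_s$ in place of $\widehat F_s$, and use the same notation for other sequences. For a vector polynomial $\vartheta(u)=\sum_{j\le p}\vartheta_ju^j$, write $\|\vartheta\|^2=\sum_j\|\vartheta_j\|^2$. Then
$$\ell_t(F)=\sup_{\vartheta\ne0}\frac{\{\vartheta(0)'F_t\}^2}{\|\vartheta\|^2+\sum_{s<t}K_{s,t}\{\vartheta(\nu_{s,t})'F_s\}^2}. \tag{A.9}$$
We also use that $\phi$ is subadditive, and that $\phi(ax)\le a\phi(x)$ for $a\ge1$.

**Step 1: the true factors.** Let $J=\lfloor m/2\rfloor$. We claim that, for any sequence of nonrandom probability vectors $(\pi_0,\dots,\pi_J)$,
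$$U_T(F)=O_P(1/n),\qquad\text{where } U_t(F)=\sum_{j=0}^J\pi_j\phi(\ell_{t-j}(F)). \tag{A.10}$$
The quantity $U_t$ is defined for $t>t_0+J$, and there are at least $m/2$ such dates in $\mathcal S$. Lemma 2 is a pathwise statement, so it applies to $F$ and gives $\sum_t\mathbb EU_t(F)\le Cm/n$. Hence some nonrandom date $t^*$ satisfies $\mathbb EU_{t^*}(F)\le C/n$.

Define the centered sequence $F_s^{(t)}=(1,(g_s-g_t)')'$. It is the image of $F_s$ under a linear map that does not depend on $s$. This map and its inverse have norm at most $1+\|g_t\|$. By (A.9), $U_t(F^{(t)})$ and $U_t(F)$ are within a factor $(1+\|g_t\|)^2$ of each other. Assumption 3 then gives $U_{t^*}(F^{(t^*)})=O_P(1/n)$.

Deleting the oldest $T-t^*$ observations can only increase the leverages in $U_T(F^{(T)})$. The weights $K_{s,t}$ and lags $\nu_{s,t}$ depend only on $t-s$. By stationarity of the increments, the resulting upper bound has the same law as $U_{t^*}(F^{(t^*)})$. Thus $U_T(F^{(T)})=O_P(1/n)$. Undoing the centering proves (A.10).

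**Step 2: the estimated factors.** Fix $t$, and take $\vartheta$ with
$$\|\vartheta\|^2+\sum_{s<t}K_{s,t}\{\vartheta(\nu_{s,t})'\widehat F_s\}^2=1.$$
Expand $H$ around $t/T$, and let $\vartheta^*$ collect the terms of degree at most $p$ in $H(t/T+u)'\vartheta(u)$. Since $|\nu_{s,t}|\le1$ and $p+1\ge q$, Assumption 3 and (2.4) give $\|\vartheta^*\|\le C$ and, for $s\le t$,
$$|\vartheta(\nu_{s,t})'\widehat F_s-\vartheta^*(\nu_{s,t})'F_s|\le C(|\nu_{s,t}|^q\|F_s\|+\|\xi_s\|).$$
The denominator of (A.9) at $\vartheta^*$ is therefore at most $C\mathcal E_t$, where
$$\mathcal E_t=1+\sum_{s<t}K_{s,t}(|\nu_{s,t}|^{2q}\|F_s\|^2+\|\xi_s\|^2).$$
Using the case $s=t$ and taking the supremum over $\vartheta$, we obtain $\ell_t\le C\mathcal E_t\ell_t(F)+C\|\xi_t\|^2$.

Let $\mathcal E$ be $\mathcal E_T$ with $K_{s,T}$ replaced by $K_{s,T}^{1/2}$. Since $K_{s,t}\le K_{s,T}^{1/2}K_{t,T}^{-1/2}$ and $|\nu_{s,t}|\le|\nu_{s,T}|$, we have $\mathcal E_{T-j}\le\gamma^{-j/2}\mathcal E$. Under (4.1),
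$$\mathbb E\mathcal E\le C\{1+n(n/T)^{2q}+n/N\}\le C.$$
Consequently $\mathcal E=O_P(1)$, and
$$\phi(\ell_{T-j})\le C\mathcal E\gamma^{-j/2}\phi(\ell_{T-j}(F))+C\|\xi_{T-j}\|^2. \tag{A.11}$$

**Step 3: conclusion.** For large $T$ we have $k\le n\le J$. Combine (A.11) with (A.10), first with all mass at $j=0$ and then with uniform mass on $\{1,\dots,k\}$. This shows that the second and fourth terms of $G_T$ are $O_P(1)$.

For $D_T$, use (A.11) when $j\le J$ and (A.2) when $j>J$:
$$D_T\le C\mathcal E\sum_{j=1}^J\gamma^{j/2}\phi(\ell_{T-j}(F))+C\sum_{j=1}^J\gamma^j\|\xi_{T-j}\|^2+e^{-m/(2n)}\frac mn\bar d.$$
The first term is $O_P(1)$ by (A.10), because $\sum_{j\ge1}\gamma^{j/2}\le2n$. The second has mean $O(n/N)$, and the third is at most $\bar d=O_P(1)$.

Hence $G_T=O_P(1)$. In particular, $\ell_T=O_P(1/n)$ and $c_T=O_P(1)$. Since $\mathbb EB_T^2\le C$ and $n\le N$, formula (3.1) gives $\Delta_T=O_P(n^{-1/2})=O_P(r_{N,T})$. $\blacksquare$

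### A.6 Proof of Proposition 4

Let $\varrho=(n/k)^{1/4}\to\infty$ and
$$\mathcal S_0=\{t\in\mathcal S:\ t>t_0+k,\ \mathbb EG_t\le\varrho\}.$$
By (A.2), $\sum_{t>t_0+k}\mathbb EG_t\le Cm$. Hence $|\mathcal S_0|/m\ge1-k/m-C/\varrho\to1$. Under stationary increments, add $T$ to $\mathcal S_0$. By Markov's inequality and Section A.5, $G_t=O_P(\varrho)$ along every sequence of dates in $\mathcal S_0$.

Along such a sequence, Lemma 3 gives $Q_t=O_P(\varrho)$. Under (4.1), the other two terms in (A.5) are $O_P(1)$, so $\|\widehat\theta_t-\theta_t\|_{V_t}^2=O_P(\varrho)$. Also $\ell_t=O_P(\varrho/n)=o_P(1)$. By (A.7),
$$(\widehat y_{t+1|t}-y_{t+1|t})^2=O_P(\varrho^2/n)=o_P(1/k).$$

Iterating (A.1) gives $V_t\succeq K_{s,t}A^{t-s}(V_s+X_sX_s')(A^{t-s})'$. Since $X_{s,t}=A^{t-s}X_s$ and $k\le n$, for $t-k\le s<t$ we have
$$X_{s,t}'V_t^{-1}X_{s,t}\le K_{s,t}^{-1}\frac{\ell_s}{1+\ell_s}\le3\phi(\ell_s).$$
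Now $\widehat\epsilon_{s+1}-\epsilon_{s+1}=R_{s,t}-X_{s,t}'(\widehat\theta_t-\theta_t)$, and (A.4) gives $\mathbb ER_{s,t}^2\le C/n$ for these $s$. Therefore
$$\frac1k\sum_{s=t-k}^{t-1}(\widehat\epsilon_{s+1}-\epsilon_{s+1})^2\le O_P(1/n)+\frac{6G_t}n\|\widehat\theta_t-\theta_t\|_{V_t}^2=o_P(1/k).$$
It follows that
$$\sqrt k(\widetilde y_{t+1|t}-y_{t+1|t})=\frac1{\sqrt k}\sum_{s=t-k}^{t-1}\epsilon_{s+1}+o_P(1),\qquad k\,\mathrm{SE}_t^2=\frac1k\sum_{s=t-k}^{t-1}\epsilon_{s+1}^2+o_P(1).$$

The last average differs from the average conditional variance by a term with mean zero and variance at most $\sigma^4/k$. It thus converges in probability to $\bar\sigma^2$.

The martingale differences $\epsilon_{s+1}/\sqrt k$ have conditional variances whose sum converges in probability to the constant $\bar\sigma^2$. Their fourth moments sum to $o(1)$. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) gives the limit $\mathcal N(0,\bar\sigma^2)$ for their sum. Slutsky's lemma completes the proof. $\blacksquare$

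### A.7 Proof of Proposition 5

The modified regression multiplies observation $s$ by $\sqrt{\alpha_s}\le1$, which is $\mathcal F_s$-measurable. The first bound in (A.2) therefore holds with $\alpha_s\ell_s$ in place of $\ell_s$. Inequality (A.3) holds for the rescaled regressors and innovations, and Lemma 4 holds with the same right-hand sides.

As before, $\zeta_s\le Q_s\le\sum_{j<s}\epsilon_{j+1}^2$. The cross term in $Y_s$ is thus integrable and has mean zero, so
$$\mathbb EY_s\le\mathbb E(\alpha_s\ell_s\epsilon_{s+1}^2)\le\sigma^2\kappa/n.$$
By (A.3), $\mathbb EQ_t\le\sigma^2\kappa$. Markov's inequality gives (A.6) with $c_t^2=2\kappa/\tau$, and coverage follows as in Section A.3.

At a date with $\ell_t>\kappa/n$, we have $\phi(\alpha_t\ell_t)=\phi(\kappa/n)\ge\kappa/(2n)$. By (A.2), the fraction of such dates is at most $2\bar d/\kappa$. At every other date $\ell_t\le1$ and
$$\Delta_t\le\sqrt{\kappa/n}\,\big(\sigma\sqrt{2\kappa/\tau}+LB_t\big)+2L\omega\sqrt{(1+\kappa)/(\tau N)}.$$
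Averaging and using (A.8) completes the proof. $\blacksquare$
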